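# On the Black-Box Power of Multi-Policy Improvement for Controlled Markov Set-Chains

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how much is gained by improving several policies at once when improvement is a black box. A call takes at most $N$ policies and returns either a best policy or one better than all of them. Nothing else about the model is observed, and only calls are counted. Consider discounted controlled Markov set-chains with $n$ states and $m\ge2$ actions. For $N=1$, finding an optimal policy requires $2^{\Omega(\sqrt n)}$ calls, even in ordinary Markov decision processes (MDPs). For $N\ge2$, a policy-iteration type algorithm needs only $O(n^3m\log(nm)/\log N)$ calls, whatever the discount factor. Moreover, $\Omega(n^3m/\log N)$ calls are necessary when $\log(mN)$ is at most a small multiple of $\sqrt n$. These two lower bounds use worst-case improvement operators. On a worst-case family of $K$ candidate models, rollout itself needs $\Omega(K)$ calls, whereas parallel rollout needs of order $\log K/\log N$.**

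## I. Introduction

Policy iteration (PI) solves a Markov decision process (MDP) by repeatedly replacing one policy with a better one. For a fixed discount factor, the number of iterations is strongly polynomial. This holds for MDPs [22], for turn-based games [16], and for $L_\infty$ transition uncertainty [3]. When the discount factor is unrestricted, the number can be exponential [13], [17].

Parallel rollout [9] replaces a *set* of policies with one policy that improves all of them. Chang and Chong [8] carry this idea over to the controlled Markov set-chains of Kurano *et al.* [19], where transition probabilities range over intervals. Their PI-type algorithm improves the current policy together with a freely chosen set of further policies. They leave open how much is gained by doing so. Later work on MDPs [7] shows that such an algorithm is no slower than PI.

In this paper, we answer the question in terms of the number of improvement steps. We regard improvement as an operator of which only the guarantee is known. An algorithm may submit any $N$ policies, remember all answers, randomize, and compute without restriction, but it sees only the returned policies. With $n$ states and $m\ge2$ actions, the worst-case number of calls is as follows.

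| Policies per call | Necessary | Sufficient |
|---|---|---|
| $N=1$ | $2^{\Omega(\sqrt n)}$, even for MDPs | $m^n$ (trivial) |
| $N\ge2$ | $\Omega(n^3m/\log N)$, if $\log(mN)\le c\sqrt n$ | $O(n^3m\log(nm)/\log N)$ |

Here $c>0$ is an absolute constant. Thus the second policy reduces the cost from $2^{\Omega(\sqrt n)}$ to a polynomial. In the stated range, all further policies together save only logarithmic factors. The two bounds for $N\ge2$ agree up to a constant when $m$ is fixed and each transition row has at most two uncertain entries.

The upper bound applies to the operator of [8]. The lower bounds in the table use specially constructed operators, which satisfy the improvement guarantee for both endpoints at every state. We give separate lower bounds for rollout and parallel rollout themselves. Our rule for choosing the submitted policies is not claimed to be computationally efficient.

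Related questions have been studied with other kinds of feedback. Disser *et al.* [11] prove superpolynomial lower bounds for classes of switching rules with limited memory. A superpolynomial query bound is known for abstract acyclic unique sink orientations [23], which need not come from any MDP. Bei *et al.* [5] study linear programs in which only the index of a violated constraint is revealed. Our lower bounds concern actual MDPs and set-chains and allow unlimited memory, but our feedback differs from that in each of these works.

We borrow several tools. The upper bound combines halving [20] with Condorcet winning sets [12], [18], [10] and a sign-pattern count like that of Foniok *et al.* [14]. The single-policy lower bound follows the pattern of Angluin's approximate fingerprints [2]. The cubic lower bound adapts bit extraction from neural-network theory [4], using a negation device related to that for slice functions [6].

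Section II defines the model and the operators. Section III gives the algorithm, and Section IV proves the lower bounds. Section V treats rollout, large models, and faulty improvement steps. Section VI concludes.

## II. Controlled Markov Set-Chains

We use the notation of [19], [8]. A controlled Markov set-chain $M$ has a set $X$ of $n\ge2$ states, actions $A=\{0,\dots,m-1\}$ with $m\ge2$, rewards $R(x,a)\ge0$, and a discount factor $\gamma\in(0,1)$. For each $(x,a)$, the nonempty set $p(x,a)$ consists of the distributions $p$ on $X$ with $\underline p(\cdot|x,a)\le p\le\overline p(\cdot|x,a)$, where both bounds are nonnegative. An entry is *uncertain* if its two bounds differ. An MDP has no uncertain entries. Logarithms are to base two.

Let $\Pi=A^X$ be the set of stationary policies. For $v\in\mathbb R^X$, put

$$\underline Q(v)(x,a)=R(x,a)+\gamma\min_{p\in p(x,a)}p\cdot v,$$

and define $\overline Q$ with a maximum instead. The map $\underline T_\pi(v)(x)=\underline Q(v)(x,\pi(x))$ and its counterpart $\overline T_\pi$ are monotone contractions. Their fixed points form the value $V^\pi=[\underline V^\pi,\overline V^\pi]$ of $\pi$ [19].

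We write $V^\pi\le V^\rho$ if both endpoints are so ordered at every state, and $V^\pi<V^\rho$ if also $V^\pi\ne V^\rho$. A policy $\pi$ is *optimal* if there is no $\rho\in\Pi$ with $V^\pi<V^\rho$.

We use the following standard consequence of monotonicity and contraction (see [15], [19]). Given nonempty sets $A_x\subseteq A$, the fixed point of $v\mapsto\max_{a\in A_x}\underline Q(v)(x,a)$ is the componentwise maximum of $\underline V^\pi$ over policies with $\pi(x)\in A_x$. It is attained exactly by the policies that are greedy for it. The same holds for upper values.

Define the *score*

$$J(\pi)=\Big(\sum_x\underline V^\pi(x),\ \sum_x\overline V^\pi(x)\Big),$$

and compare scores lexicographically. A policy of highest score is *maximal*. A maximal policy is optimal, and it has the best lower value at every state.

*Definition 1:* An *improvement operator* for $M$ maps each nonempty $\Delta\subseteq\Pi$ to a policy $\Gamma(\Delta)$ such that

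$$\Gamma(\Delta)\text{ is maximal,}\quad\text{or}\quad J(\Gamma(\Delta))>J(\pi)\ \text{ for all }\pi\in\Delta. \tag{1}$$

The operator is *strong* if, in addition, $V^{\Gamma(\Delta)}\ge V^\pi$ for all $\pi\in\Delta$.

Strong operators need not exist. Suppose that all actions at $x$ earn zero and lead to $y$, where two actions give the values $[1,1]$ and $[0,2]$. No policy attains both best endpoints at $x$. This example also shows that the simultaneous improvement asserted in Theorem 1 of [8] can fail, and we do not use that theorem.

The second construction of [8], equation (12) there, does satisfy Definition 1. Given $\Delta$, let

$$\Phi=\max_{\pi\in\Delta}\underline V^\pi,\qquad \underline A_x=\arg\max_{a\in A}\underline Q(\Phi)(x,a).$$

Let $\Psi$ be the componentwise maximum of $\overline V^\pi$ over policies with $\pi(x)\in\underline A_x$ for all $x$. *Parallel rollout* returns a policy $\rho$ with

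$$\rho(x)\in\arg\max_{a\in\underline A_x}\overline Q(\Psi)(x,a). \tag{2}$$

We break remaining ties by least index. When $|\Delta|=1$, we call this *rollout*.

To verify (1), let $Tv=\max_a\underline Q(v)(\cdot,a)$. Monotonicity gives $\underline T_\rho\Phi=T\Phi\ge\Phi$, and hence $\underline V^\rho\ge T\Phi$. If $T\Phi\ne\Phi$, then $\rho$ has a higher score than every member of $\Delta$. If $T\Phi=\Phi$, then the sets $\underline A_x$ describe exactly the policies with the best lower value. In that case (2) gives $\overline V^\rho=\Psi$, so $\rho$ is maximal.

*Definition 2:* Let $1\le N\le|\Pi|$. An *$N$-policy method* knows $X$, $A$, and a class of models containing $M$. It calls an unknown improvement operator for $M$ on sets of at most $N$ policies, and finally outputs a policy. Its choices may depend on all previous answers and on internal randomness. Its cost is the worst-case number of calls.

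## III. Multi-Policy Improvement

The *ranking* of a model is the linear order of $\Pi$ by score, with ties broken in a fixed way. Condition (1) promises no particular amount of improvement. The next theorem shows that none is needed once two policies can be improved together.

*Theorem 1:* Let $N\ge2$, and consider a class of models on $(X,A)$ with at most $K$ distinct rankings. There is a deterministic $N$-policy method that, for every model in the class and every improvement operator, outputs a maximal policy after at most

$$2+24\,\frac{\log K}{\log N}$$

calls. For the class of all controlled Markov set-chains, this is $O(n^3m\log(nm)/\log N)$. For those with at most two uncertain entries per row, it is $O(n^3m\log m/\log N)$.

We need two lemmas. The first is a result of Charikar *et al.* It follows from Theorem 1 of [10] with committee size two and $\alpha=5/6$, together with Theorem 2 of [10].

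*Lemma 1 ([10]):* Let $H$ be a finite nonempty multiset of linear orders on $\Pi$, and let $\ell\ge2$. There is a nonempty $\Omega\subseteq\Pi$ with $|\Omega|\le\ell$ such that, for every $\rho\in\Pi$, the fraction of orders placing $\rho$ strictly above all of $\Omega$ is at most

$$\alpha_\ell=\min\{5/6,\ 10/\ell\}.$$

No bound uniformly below one is possible for $\ell=1$, because of Condorcet's paradox. Section IV realizes that paradox with MDPs.

*Lemma 2:* Controlled Markov set-chains on $(X,A)$ have at most $2^{O(n^3m\log(nm))}$ distinct rankings. Those with at most two uncertain entries per row have at most $2^{O(n^3m\log m)}$.

*Proof:* A model has $d=2n^2m+nm+1$ real parameters, including $\gamma$.

To minimize $p\cdot v$ over $p(x,a)$, start from the lower bounds and raise the entries to their upper bounds, in increasing order of $v$, until the total mass is one. The resulting row has upper bounds before some pivot state, lower bounds after it, and the remaining mass at the pivot. Maximization uses the reverse order.

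A *type* $\tau$ consists of a policy $\pi$, an ordering of $X$, and a pivot for each row. There are $B\le(mn^2)^n$ types. Each defines a matrix $P_\tau$ whose entries are affine in the parameters. Call $\tau$ *feasible* if every pivot entry lies between its bounds. Feasibility is determined by the signs of $2n$ affine functions.

The expressions

$$D_\tau=\det(I-\gamma P_\tau),\qquad U_\tau=\mathbf 1^{\mathsf T}\operatorname{adj}(I-\gamma P_\tau)R(\pi)$$

are polynomials of degree at most $2n$, where $R(\pi)$ is the reward vector of $\pi$. For feasible $\tau$ we have $D_\tau>0$, and $(I-\gamma P_\tau)^{-1}R(\pi)$ lies between $\underline V^\pi$ and $\overline V^\pi$. Sorting by these two vectors shows that each is attained by a feasible type. Hence the two coordinates of $J(\pi)$ are the minimum and maximum of $U_\tau/D_\tau$ over the feasible types of $\pi$.

The ranking is therefore determined by the feasibility signs and the signs of all $U_\tau D_{\tau'}-U_{\tau'}D_\tau$. These are at most $S=2nB+B^2$ polynomials of degree at most $4n$.

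By Warren's theorem [21], in the form that allows zero signs [1], $S\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(8eDS/d)^d$ sign patterns. We repeat polynomials if $S<d$. The logarithm of the number of rankings is thus $O(d\log(nB))=O(n^3m\log(nm))$.

For the second claim, fix for each $(x,a)$ two positions that contain its uncertain entries. There are at most $n^{2nm}$ choices. Each extreme row puts one of these two entries at one of its bounds, so it has one of four forms. Repeating the argument with $B\le(4m)^n$ proves the claim. ■

The algorithm is the multi-policy PI-type algorithm of [8] with a particular choice of the extra policies. Put $\ell=2(N-1)$.

0. **Initialization:** Set $k=0$, choose any $\pi_0$, and let $H_0$ be the set of rankings of the class.
1. **Selection:** Apply Lemma 1 to $H_k$ to obtain $\Omega_k$. Split it into $\Omega_k'$ and $\Omega_k''$, each of size at most $N-1$.
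2. **Policy Improvement:** Set $\pi_k'=\Gamma(\{\pi_k\}\cup\Omega_k')$ and $\pi_{k+1}=\Gamma(\{\pi_k'\}\cup\Omega_k'')$.
3. **Elimination:** Let $H_{k+1}$ consist of the orders in $H_k$ that place $\pi_{k+1}$ strictly above all of $\Omega_k$.
4. **Stop Condition:** If $H_{k+1}=\emptyset$, output $\pi_{k+1}$. Otherwise increase $k$ and return to step 1.

*Proof of Theorem 1:* Whatever the operator returns, Lemma 1 gives $|H_{k+1}|\le\alpha_\ell|H_k|$. Also,

$$\log(1/\alpha_\ell)=\max\{\log(6/5),\ \log((N-1)/5)\}\ge\tfrac1{12}\log N,$$

where the first term suffices for $N\le8$ and the second for $N\ge9$. The algorithm therefore stops within $1+12\log K/\log N$ iterations, each of which makes two calls.

By (1), a call containing a maximal policy returns a maximal policy. Suppose that the final output is not maximal. Then no earlier answer is maximal either, so for every $k$,

$$J(\pi_{k+1})>J(\pi_k')>J(\pi)\quad(\pi\in\Omega_k'),\qquad J(\pi_{k+1})>J(\pi)\quad(\pi\in\Omega_k'').$$

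The true ranking then survives every elimination, which contradicts the stop condition. Lemma 2 gives the remaining assertions. ■

We remark that the algorithm never learns whether a particular answer is maximal. It stops when no model could explain all the answers as strict improvements.

## IV. Limits of Policy Improvement

The next theorem shows that the hypothesis $N\ge2$ cannot be dropped, even with arbitrary restarts.

*Theorem 2:* Let $n\ge12$ and $m\ge2$. Suppose that a single-policy method outputs an optimal policy with probability at least $1/2$, for every MDP on $(X,A)$ and every strong improvement operator. Then its cost is at least

$$\tfrac16\,2^{\lfloor\sqrt{n/12}\rfloor}-1.$$

The following theorem shows that the dependence on $n$, $m$, and $N$ in Theorem 1 is nearly exact.

*Theorem 3:* There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m,N\ge2$, and $\log(mN)\le c\sqrt n$. Suppose that an $N$-policy method outputs an optimal policy with probability at least $1/2$, for every set-chain on $(X,A)$ with at most two uncertain entries per row and every strong improvement operator. Then its cost is at least

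$$c\,n^3m/\log N.$$

Both proofs build models from acyclic networks. A *network* is an ordered list of nodes that begins with two terminals, $\mathsf 0$ and $\mathsf 1$. Each later node is of one of two kinds:

- A *choice node* has, for each action, a distribution over earlier nodes. It is an *average node* if this distribution does not depend on the action.
- A *minimum node* has two earlier nodes as successors.

A policy $\pi$ assigns values $u^\pi$ to the nodes. The terminals have values $0$ and $1$. A choice node takes the expectation under its selected action, and a minimum node takes the smaller successor value. One nonterminal node $o$ is the output, and we put $F(\pi)=u^\pi(o)$.

*Lemma 3:* A network with at most $n-2$ nodes can be embedded in an $n$-state set-chain, with at most two uncertain entries per row, such that:

1. $F(\rho)>F(\pi)$ implies $V^\rho>V^\pi$.
2. A maximal policy $\rho$ satisfies $V^\rho\ge V^\pi$ for every $\pi$.

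If there are no minimum nodes, the set-chain is an MDP.

*Proof:* The states are the nodes, two absorbing states *win* and *lose*, and absorbing padding states. The reward is zero at *lose* and one elsewhere. Choice nodes keep their distributions. A minimum node allows every distribution on its two successors.

Each terminal moves to $o$ with probability $1-\eta$. The remaining mass $\eta$ goes to *win* from $\mathsf 1$ and to *lose* from $\mathsf 0$. If minimum nodes are present, we instead allow the mass $\eta$ at $\mathsf 0$ to be divided arbitrarily between *win* and *lose*. Then *lose* can always be avoided, so upper values do not depend on the policy. Without minimum nodes, upper and lower values coincide. In both cases the interval order is the order of lower values, which proves claim 2.

Fix $\pi$. Its lower value is a minimum over finitely many extreme transition matrices, and absorption is certain under each. Hence $(1-\gamma)\underline V^\pi$ has a limit $\omega$ as $\gamma\to1$. Passing to the limit in the fixed-point equation gives

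$$\omega(\mathsf 0)=(1-\eta)\omega(o),\qquad \omega(\mathsf 1)=(1-\eta)\omega(o)+\eta.$$

Induction along the network gives $\omega(x)=(1-\eta)\omega(o)+\eta u^\pi(x)$ at every node. Taking $x=o$ shows that $\omega(o)=F(\pi)$, and so

$$\omega(x)=(1-\eta)F(\pi)+\eta u^\pi(x).$$

Choose $\eta>0$ so that $\eta/(1-\eta)$ is less than every positive difference between values of $F$. Then $F(\rho)>F(\pi)$ implies strict inequality of the limits at every node. There are finitely many policies, so all these inequalities hold for one $\gamma$ close enough to one. Values at the absorbing states do not depend on the policy. This proves claim 1. ■

Consequently, any operator that returns either a maximal policy or a policy $\rho$ with $F(\rho)>\max_{\pi\in\Delta}F(\pi)$ is a strong improvement operator.

We next let a policy store a bit string. A *register* of $W$ bits consists of $W$ pools, each containing $3r$ choice nodes. A node *shows* bit $0$ under action $0$ and bit $1$ under any other action. Let $b(\pi)\in\{0,1\}^W$ list the majority bits of the pools, with ties resolved to zero.

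The pools are known to the method. Each pool is secretly and uniformly split into three groups of $r$ nodes. A policy is *regular* if every group contains a node that shows its pool's majority bit.

A group can implement one *test*, written $[b_i=\beta\to z]$. Its nodes are arranged in a chain. An action showing $\beta$ moves to the next node, or to $z$ from the last node, and every other action moves to $\mathsf 0$. The rest of the network enters the chain only at its first node. That node has the value of $z$ if the whole group shows $\beta$, and value zero otherwise. Unused groups lead to $\mathsf 0$ and are never entered. The output node lies outside the register.

For each string $b$ we will specify a *clean* policy $\pi_b$, which takes action $b_i$ throughout pool $i$.

*Lemma 4:* A fixed policy is irregular with probability at most $3W2^{-r}$. Suppose that every $\pi_b$ selects, at each choice node outside the register, an action that maximizes the expectation of $u^{\pi_b}$. Then every regular $\pi$ satisfies

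$$F(\pi)\le F(\pi_{b(\pi)}). \tag{3}$$

*Proof:* At most half of a pool shows the minority bit. A given group consists entirely of such nodes with probability at most $2^{-r}$. A union bound proves the first claim.

Let $\pi$ be regular and $b=b(\pi)$. Every test passed by $\pi$ is also passed by $\pi_b$. We obtain $u^\pi\le u^{\pi_b}$ by induction over the first nodes of tests and the nodes outside the register. At a test, use the preceding observation. At a minimum node, use monotonicity. At a choice node, use monotonicity and then the assumption on $\pi_b$. ■

*Proof of Theorem 2:* Let $W=\lfloor\sqrt{n/12}\rfloor$ and $r=2W$. Identify strings with integers, with bit $1$ least significant. Clean policies take action $0$ outside the register. Choose $h$ uniformly from $\{0,\dots,2^W-1\}$, independently of the splits, and put

$$\varphi_h(b)=b+2^W\mathbf 1\{b<h\}.$$

Let $b^+=b+1\bmod 2^W$. Then

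$$\varphi_h(b^+)=\varphi_h(b)+1\qquad\text{unless }b^+=h. \tag{4}$$

We compute $\varphi_h$ without minimum nodes. Set $z_0=\mathsf 0$. The average node $z_i$ gives weight $(i-1)/i$ to the test $[b_i=h_i\to z_{i-1}]$. It gives weight $1/i$ to $[b_i=0\to\mathsf 1]$ if $h_i=1$, and to $\mathsf 0$ otherwise. By induction, its value under $\pi_b$ is

$$\tfrac1i\,\mathbf 1\{b\bmod2^i<h\bmod2^i\}.$$

Let $C=2^W-1+W2^W$. The output gives weight $W2^W/C$ to $z_W$ and weight $2^{i-1}/C$ to each test $[b_i=1\to\mathsf 1]$. Thus $F(\pi_b)=\varphi_h(b)/C$. We have used at most three tests per pool and $6W^2+W+3\le n-2$ nodes. Lemma 3 turns the network into an MDP.

Call $\pi$ *exceptional* if it is irregular or $b(\pi)^+=h$. For nonexceptional $\pi$, define $\Gamma(\{\pi\})=\pi_{b(\pi)^+}$. On every other set, let $\Gamma$ return a maximal policy. By (3), (4), and Lemma 3, this is a strong improvement operator, and every optimal policy is exceptional. A fixed policy is exceptional with probability at most

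$$3W4^{-W}+2^{-W}\le3\cdot2^{-W}.$$

Fix the random choices of a method of cost $T$. Run it for at most $T$ calls against the answers $\pi\mapsto\pi_{b(\pi)^+}$, which do not depend on the model. Its queries and output are at most $T+1$ fixed policies. If none of them is exceptional, the real run is the same and the output is not optimal. The success probability, averaged over the models, is therefore at most $3(T+1)2^{-W}$. This must be at least $1/2$. ■

For Theorem 3, we hide a string of order $n^3m$ bits in a model with only $O(n^2m)$ real parameters. A policy will have high value only if it quotes a late portion of that string.

Let $m_0$ be the largest power of two not exceeding $m$. Let $s\ge2$ be a power of two, let $L=m_0s^3$, and let $\log L\le w\le s$. The register holds a pair $b=(t,y)$, where $t\in\{0,\dots,L-1\}$ and $y\in\{0,1\}^w$. Thus $W\le2w$, and we take $r=2w$.

From most to least significant, the bits of $t$ form fields $(a,i,j,l)$, with $0\le a<m_0$ and $0\le i,j,l<s$. The clean policy $\pi_{(t,y)}$ takes action $a$ everywhere outside the register. For a binary sequence $Z$, define

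$$Z^{(t)}=(Z_{t+1},\dots,Z_{t+w}),\qquad \varphi_Z(t,y)=(t+1)\,\mathbf 1\{y=Z^{(t)}\}.$$

*Lemma 5:* For every $Z$ and every choice of splits, there is a network with $O(s+w^2)$ nodes that satisfies the assumption of Lemma 4 and has $F(\pi_b)=\kappa\varphi_Z(b)+\kappa'$ for all $b$, with constants $\kappa>0$ and $\kappa'$.

*Proof:* Call a function $f(b)$ *available* if the value of some node under $\pi_b$ is, for all $b$, a fixed positive multiple of $f(b)$ plus a constant. Constants are available. Two tests per pool make every $b_i$ and $1-b_i$ available.

*Step 1: Basic operations.* Suppose that nodes carry the values $\kappa_qf_q+\kappa_q'$, and let $f=\lambda_0+\sum_{q\ge1}\lambda_qf_q$ with $\lambda_q\ge0$ for $q\ge1$. Give these nodes the weights $\kappa\lambda_q/\kappa_q$. Give terminal $\mathsf 1$ the weight

$$\tfrac12+\kappa\Big(\lambda_0-\sum_{q\ge1}\lambda_q\kappa_q'/\kappa_q\Big),$$

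and give the rest to $\mathsf 0$. For every sufficiently small $\kappa>0$, this is a distribution with expectation $\frac12+\kappa f$. Hence one average node makes $f$ available.

Using a common $\kappa$, three nodes make the minimum of two available functions available. For Boolean functions, AND is $\min(f,g)$ and OR is $\min(f+g,1)$. By carrying each wire together with its complement, we can simulate any Boolean circuit of fan-in two with $O(1)$ nodes per gate, provided its inputs and their complements are available. In particular, two decoders make all the indicators $\mathbf 1\{j=j'\}$ and $\mathbf 1\{i\ne i'\}$ available with $O(s)$ nodes.

*Step 2: Tables.* We claim that any real function $\theta(a,i,j)$ can be made available with $O(s)$ further nodes. After rescaling, we may assume $0\le\theta\le1$.

Let $\delta(a,a')$ be the Hamming distance between the binary expansions of $a$ and $a'$. For fixed $a'$, the function $-\delta(a,a')$ is a constant plus a sum of register bits and their complements. For each $i'$, create one choice node. By Step 1, we can give its action $a'<m_0$ the expectation

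$$\tfrac12+\kappa\Big(\sum_{j'}\theta(a',i',j')\mathbf 1\{j=j'\}-\delta(a,a')\Big),$$

with one $\kappa$ for all these actions. The remaining actions lead to $\mathsf 0$.

The clean action $a'=a$ yields $\frac12+\kappa\theta(a,i',j)$, and every other action yields at most $\frac12$. Thus the assumption of Lemma 4 holds at these nodes. They will be the only nodes outside the register whose action matters. The claim follows from

$$\theta(a,i,j)=\min_{i'}\big(\theta(a,i',j)+\mathbf 1\{i\ne i'\}\big).$$

*Step 3: Negation.* Suppose that $f_1,\dots,f_k$ are available and depend only on $(a,i,j)$. One table makes $-\sum_qf_q$ available. Since

$$-f_q=-\sum_{q'}f_{q'}+\sum_{q'\ne q}f_{q'},$$

all the functions $-f_q$ become available with $O(s+k)$ nodes in total.

*Step 4: Bit extraction.* For $1\le q\le2s$, let $c_q=Z_{t-l+q}$. These bits depend only on $(a,i,j)$. Define, backwards,

$$g_{2s+1}=0,\qquad g_q=(2c_q-1)\big(g_{q+1}+2^{2s-q}\big).$$

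Induction gives $1\le|g_q|\le2^{2s-q+1}-1$ and

$$g_q>0\iff c_q=1,\qquad |g_q|=g_{q+1}+2^{2s-q}. \tag{5}$$

One table makes $g_1$ available. Put $f_1=g_1$ and $f_1'=0$, and then

$$f_{q+1}=f_q+f_q'-2^{2s-q},\qquad f_{q+1}'=2\min(f_q,f_q').$$

All these functions are available with $O(s)$ nodes, and they depend only on $(a,i,j)$. By (5) and induction, $f_q-f_q'=g_q$.

One application of Step 3, followed by Step 1, makes every $g_q$ and $-g_q$ available. By (5), so is every $|g_q|$. Hence so are

$$c_q=\min\{1,\ |g_q|+g_q\},\qquad 1-c_q=\min\{1,\ |g_q|-g_q\}.$$

This step has used two tables and $O(s)$ other nodes.

*Step 5: Comparison.* We have $Z^{(t)}=(c_{l+1},\dots,c_{l+w})$. A Boolean circuit selects this window by processing the bits of $l$, most significant first. After the bit of weight $2^q$, it need retain only $w+2^q-1$ wires. It therefore has $O(s+w\log s)$ gates.

Another $O(w)$ gates compute $\chi=\mathbf 1\{y=Z^{(t)}\}$. Since $t+1$ is available, so is $\varphi_Z=\min(t+1,L\chi)$, and we take its node as the output. The register has at most $12w^2$ nodes, and $\log s\le w$. The total is $O(s+w^2)$. ■

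*Proof of Theorem 3:* Take $w=\lceil\log(8LN)\rceil$, and let $s$ be the largest power of two below a sufficiently small constant multiple of $n$. If $c$ is small and $n_0$ is large, then $w\le s$ and the network of Lemma 5 has at most $n-2$ nodes. Also, $L=\Omega(n^3m)$. Choose the bits of $Z$ independently and uniformly, independently of the splits, and apply Lemma 3.

For a set $\Delta$, let $\tau=\max_{\pi\in\Delta}\varphi_Z(b(\pi))$. If every member of $\Delta$ is regular and $\tau<L$, define

$$\Gamma(\Delta)=\pi_{(\tau,Z^{(\tau)})}. \tag{6}$$

Otherwise, let $\Gamma$ return a maximal policy. The string in (6) has $\varphi_Z$-value $\tau+1$. By (3) and Lemma 3, $\Gamma$ is a strong improvement operator. For the same reason, a regular policy $\pi$ can be optimal only if $\varphi_Z(b(\pi))=L$.

Consider a method of cost $T$, where

$$T+1\le\frac{L-1}{8(\log N+4)}. \tag{7}$$

Fix its random choices, and treat its output as one additional query. We call $b(\pi)=(t,y)$ the *guess* of a queried policy $\pi$. It is *correct* if $y=Z^{(t)}$.

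We define an auxiliary run that exposes $Z$ from left to right. Initially, $w$ bits are exposed. If $E$ bits are exposed when a query is made, a guess is *near* if $t\le E$ and *far* otherwise. The query is processed as follows.

1. Expose further bits until every near guess is refuted or confirmed.
2. Expose one more bit.
3. Compute $\tau$ as though all far guesses were incorrect. Stop if $\tau=L$, and otherwise answer by (6).

The run also stops after $T+1$ queries. Every answer depends only on exposed bits, so the unexposed bits remain independent and uniform. The run does not depend on the splits. We bound the probabilities of three events in it.

*Some queried policy is irregular.* There are at most $LN$ queried policies. Since $w\ge5$, Lemma 4 bounds the probability by

$$LN\cdot6w\,4^{-w}\le LN2^{-w}\le\tfrac18.$$

*Some far guess is correct.* The window of a far guess is entirely unexposed when the guess is made. The probability is at most $LN2^{-w}\le\frac18$.

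*The run reaches $\tau=L$.* Each bit exposed in step 1 lies in the window of every undecided near guess. A given guess therefore remains undecided after $q$ new bits with probability at most $2^{-q}$. The expected number of bits exposed per query is at most

$$1+\sum_{q\ge0}\min(1,N2^{-q})\le\log N+4. \tag{8}$$

Reaching $\tau=L$ requires at least $L-1$ bits beyond the initial $w$. By (7) and Markov's inequality, this has probability at most $\frac18$.

If none of the three events occurs, the auxiliary and real runs coincide and the output is not optimal. The average success probability is thus at most $3/8$. A successful method must therefore violate (7), which gives $T=\Omega(n^3m/\log N)$. Decreasing $c$ if necessary completes the proof. ■

We remark that, for fixed $m$ and at most two uncertain entries per row, Theorems 1 and 3 give the exact order $\Theta(n^3/\log N)$ throughout the range of Theorem 3.

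## V. Applications

Suppose that the system is known to be one of $K$ candidate models. Theorem 1 then applies with no dependence on the numbers of states and actions. For example, if a factored or aggregated model is specified by $B$ bits, then $O(1+B/\log N)$ calls suffice. In this setting, the separation and the logarithmic speed-up also hold for the operator (2) itself.

*Theorem 4:* Let the operator be (2), and require an optimal output with probability at least $1/2$ on every model of the given family.

(a) For every $K\ge2$, there is a family of $K$ MDPs, with two states and $K$ actions, on which every single-policy method has cost at least $K/2-1$.

(b) For every $K=2^\ell$ with $\ell\ge1$, there is a family of $K$ MDPs, with $\ell+2$ states and two actions, on which every $N$-policy method has cost at least $\log K/(2\log N+8)-1$.

(c) For $N\ge2$, every family of $K$ set-chains on $(X,A)$ admits a deterministic $N$-policy method of cost at most $2+24\log K/\log N$.

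*Proof:* Part (c) follows from Theorem 1.

For (a), let the second state be absorbing with reward zero, and put $\gamma=1-3^{-K}$. In model $h\in A$, action $a$ has the *position* $j\in\{1,\dots,K\}$ with $j\equiv a-h\pmod K$. At the first state, this action earns $j3^{-j}$ and stays with probability $(1-3^{-j})/\gamma$. Its value is therefore $j$.

Against the value $i$, the action in position $j$ has advantage $3^{-j}(j-i)$. For $i<K$, the unique maximizer is $j=i+1$. Thus rollout maps $a$ to $a+1\bmod K$, unless $a$ is the optimal action $h$. As in the proof of Theorem 2, a method of cost $T$ succeeds for uniform $h$ with probability at most $(T+1)/K$.

For (b), take $\gamma=1/2$ and $Z\in\{0,1\}^\ell$. State $0$ is absorbing with reward one, and a trap state is absorbing with reward zero. At $x\in\{1,\dots,\ell\}$, action $Z_x$ moves to $x-1$ and the other action moves to the trap. Action $0$ earns $\epsilon_x=2^x8^{-\ell}$, and action $1$ earns zero. An optimal policy must agree with $Z$.

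Let $j$ be the length of the longest prefix of $Z$ matched by a member of $\Delta$. For $x\le j+1$, we have $\gamma\Phi(x-1)\ge2^{1-x}>\epsilon_x$, so (2) selects $Z_x$. For $x>j+1$, we have $\Phi(x-1)\le\sum_{1\le y<x}\epsilon_y<\epsilon_x$, so it selects action $0$.

The answer is therefore determined by exposing $Z$ until every submitted policy is refuted or confirmed. Choose $Z$ uniformly and count the output as a query. By (8) and Markov's inequality, the success probability is at most $(T+1)(\log N+4)/\ell$. ■

When improvement is carried out by simulation, some calls may fail, and progress may cease near the optimum. The argument of Section III tolerates both. Let $G\subseteq\Pi$ be any set of acceptable policies, such as those whose lower value is within $\epsilon$ of the best. Call an answer *faulty* if it is outside $G$ and does not have a higher score than every submitted policy.

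*Corollary 1:* Suppose that the class has at most $K$ rankings and that at most $f$ answers are faulty. There is a deterministic two-policy method, which knows neither $f$ nor $G$, that receives a policy in $G$ within $8(\log K+f)+1$ calls.

*Proof:* Give each ranking weight one. Submit the set supplied by Lemma 1 with $\ell=2$, treating rational weights as multiplicities. Halve the weight of each ranking that does not place the answer above all the submitted policies.

Each call multiplies the total weight by at most $11/12$. If the first $T$ answers are all outside $G$, the true ranking keeps weight at least $2^{-f}$. Hence $2^{-f}\le K(11/12)^T$, which gives $T\le8(\log K+f)$. ■

## VI. Concluding Remarks

As a black-box guarantee, improvement of two policies is much more powerful than improvement of one. It gives a polynomial number of calls at every discount factor, which single-policy improvement cannot do. For $N\ge2$ in the range of Theorem 3, we have determined that number up to a factor $O(\log(nm))$.

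Several questions remain. The selection step searches through exponentially many rankings, and we do not know an efficient substitute. The operators in Theorems 2 and 3 return dominating policies but are not greedy, so parallel rollout itself may admit a smaller bound in terms of $n$. The cubic lower bound uses uncertain transitions to extract bits, and we do not know whether it holds for ordinary MDPs. Finally, both constructions use discount factors very close to one, and the best trade-off among $N$, $n$, and $\gamma$ is open.
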